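# The Effect of Discounting and Learning Rates on Goal-Directed Exploration with Q-Learning: Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** action-penalty representation, complexity, discounting, goal-directed exploration, goal-reward representation, learning rate, lower bounds, Q-hat-learning, Q-learning

## Abstract

Koenig and Simmons proved that greedy, optimistically initialized Q-learning reaches a goal after $O(ed)$ action executions in a deterministic state space with $e$ actions and depth $d$. They proved the same for Q-hat-learning in safely explorable non-deterministic state spaces. Their learning rate is one, and discounting then makes no difference. We show that this equivalence fails for every smaller learning rate, and we determine by how much.

Fix a learning rate $\alpha\in(0,1)$ and a discount factor $\gamma\in(0,1)$, and let $\kappa$ solve $(1-\alpha)^\kappa+(\alpha\gamma)^\kappa=1$. For large $d$ and a suitable constant $C$, the worst-case complexity of greedy zero-initialized Q-learning with action penalties is $\Theta(ed^2)$ in deterministic state spaces ($e\ge Cd$) and $\Theta(e\gamma^{-\kappa d})$ in safely explorable non-deterministic ones ($e\ge Cd^3$). Without discounting, the same learning rate gives $O(ed)$ in both. The exponential behavior needs no adversary: Markov decision processes of polynomial size come arbitrarily close to the exponent $\kappa$, with ties broken at random.

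---

The report of Koenig and Simmons [1], which accompanies their article [2], analyzes only the undiscounted action-penalty representation. It obtains the discounted representations by a monotone transformation of the Q-values. This is correct for their updates, which overwrite a value. The usual update of Q-learning averages two values, and averaging does not commute with the transformation. This paper proves how much of their guarantee survives. For zero-initialized, greedy Q-learning and the parameter ranges given above:

- In deterministic state spaces, exactly one factor of $d$ is lost. With $n$ states and no duplicate actions, their $\Theta(n^3)$ becomes $\Theta(n^4)$.
- In safely explorable non-deterministic state spaces, the complexity is polynomial if $\alpha=1$ or $\gamma=1$, and exponential for every other fixed pair. For $\alpha=\gamma=1/2$, the base of the exponential is the golden ratio.
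- If $\alpha<1$ is fixed and $\gamma\ge1/2$ may depend on $d$, the non-deterministic case is polynomial exactly when $1-\gamma=O((\log d)/d)$.
- Forbidding Q-values to increase, as Heger's Q-hat-learning does, reduces the exponential complexity to $\Theta(ed^2)$.

The earlier negative results that we know of have other causes. Koenig and Liu [3] and Georgiev et al. [4] show that policies that are optimal for a discounted objective can miss the goal. In our examples, every optimal policy reaches it within $d$ steps. The slow rates of Szepesvári [5] and of Even-Dar and Mansour [6] concern the convergence of values under learning rates $1/t$. The exponential lower bound discussed by Jin et al. [7] concerns $\varepsilon$-greedy exploration. The hot stove effect [8] arises when a good action is underestimated. Our agent never underestimates an action relative to its worst-case goal distance. It is slow because a single optimistic value can be copied, in diluted form, exponentially often.

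Our upper bounds adapt the potential of [1, Theorem 9], a sum over all Q-values corrected by the value of the current state. The leaf count in Theorem 6 is the one familiar from Tunstall codes. The construction in Theorem 8 is inspired by traveling fronts with a cutoff [9], but uses no result about them.

A state space has a finite set of states $S$, goal states $G$, actions $A(s)$, and non-empty sets $succ(s,a)$ of possible outcomes. The goal distance is $gd(s)=0$ for $s\in G$ and $gd(s)=1+\min_a\max_{s'\in succ(s,a)}gd(s')$ otherwise. All state spaces are safely explorable, that is, their depth $\max_s gd(s)$ is finite. We write $d$ and $e$ for upper bounds on the depth and on the number of state-action pairs. The worst-case complexity is the largest number of action executions needed to reach a goal, over all such state spaces, outcomes, and ways of breaking ties. Unless stated otherwise, $\alpha,\gamma\in(0,1]$ are fixed and constants may depend on them. We abbreviate
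$$\beta:=1-\alpha,\qquad \rho:=\beta+\alpha\gamma,\qquad \nu:=\min(\beta,\alpha\gamma).$$
If $\alpha,\gamma<1$, then $\kappa\in(0,1)$ denotes the unique solution of $\beta^\kappa+(\alpha\gamma)^\kappa=1$.

We begin with invariants of the Q-values and the upper bounds that they imply. Next, we reduce lower bounds to the existence of certain walks in graphs, and construct such walks, first with an adversary and then by chance. The complexity results, Theorems 9 to 12, come last. A superscript $t$ denotes a value after $t$ steps, and unlabeled sums range over the state-action pairs of all non-goal states.

Algorithm **Alg1** is Q-learning with action penalties. Let $U(s):=\max_aQ(s,a)$, with $U=0$ on $G$. In a non-goal state $s$, the agent executes an action $a$ with $Q(s,a)=U(s)$, observes the outcome $s'$, and sets
$$Q(s,a):=\beta Q(s,a)+\alpha(-1+\gamma U(s')).$$
Algorithm **Alg2** is the same, except that it skips every update that would increase $Q(s,a)$. For $\alpha=\gamma=1$, these are the two updates of the same names in [1].

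We use two other scales. For $\gamma<1$, let $q:=1+(1-\gamma)Q$ and $u:=1+(1-\gamma)U$. The update of Alg1 becomes
$$q(s,a):=\beta q(s,a)+\alpha\gamma\,u(s'),$$
and $Q=0$ corresponds to $q=1$. Until the goal is reached, this is also one-initialized Q-learning with the goal-reward representation, so our results for $\gamma<1$ cover that representation too.

The second scale measures distance. Let $x:=\log_\gamma q$ if $\gamma<1$, and $x:=-Q$ if $\gamma=1$. Let $y(s):=\min_ax(s,a)$, with $y=0$ on $G$. The values are *admissible* if $0\le x(s,a)\le1+\max_{s'\in succ(s,a)}gd(s')$ for all non-goal $s$ and all $a$. In a deterministic state space, they are *consistent* if $0\le x(s,a)\le1+y(succ(s,a))$. Consistent values are admissible [1, Theorem 3]. Zero-initialized values satisfy both definitions.

**Theorem 1** *If the initial values are admissible, then Alg1 and Alg2 keep them admissible, and $0\le y(s)\le gd(s)$ at all times. If the state space is deterministic and the initial values are consistent, then Alg1 keeps them consistent and coincides with Alg2.*

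Proof by induction on the number of action executions: Admissibility gives $0\le y(s)\le\min_a(1+\max_{s'\in succ(s,a)}gd(s'))=gd(s)$. An update leaves $x(s,a)$ between its old value and $1+y(s')$, and both lie in the admissible interval. If the values are consistent, then the old value is the smaller of the two. Hence Alg2 does not skip the update, no $y$-value decreases, and every consistency inequality is preserved. ∎

**Theorem 2** *Let $\gamma<1$ and $\eta:=\ln(\beta+\alpha\gamma^{d+1})/\ln\gamma^{d+1}$. Alg2 with admissible initial values reaches a goal after at most $2e(d+1)/\eta$ action executions. This is $2e(d+1)$ if $\alpha=1$ and $O(ed^2)$ otherwise.*

Proof: The function $\varphi(g):=\log_\gamma(\beta+\alpha\gamma^g)$ is increasing and concave, with $\varphi(0)=0$ and $\varphi(g)\le g$ for $g\ge0$. Thus $\eta=\varphi(d+1)/(d+1)$ lies in $[\varphi(1)/(d+1),1]$, and $\varphi(g)\ge\eta g$ on $[0,d+1]$.

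Let $\Psi^t:=\sum x^t(s,a)-\frac\eta2y^t(s^t)$, which lies in $[0,e(d+1)]$. Consider a step from $s$ to $s'$, and let $g:=1+y(s')-y(s)\le d+1$. The executed action has $x(s,a)=y(s)$, so its $x$-value increases by $\varphi(\max(g,0))$.

- If $s'\ne s$, then $\Psi$ increases by at least $\eta\max(g,0)-\frac\eta2(g-1)\ge\eta/2$.
- If $s'=s$, then $g=1$ and $y(s)$ increases by at most $\varphi(1)$. Thus $\Psi$ increases by at least $(1-\eta/2)\varphi(1)\ge\eta/2$. ∎

**Theorem 3** *Alg1 with admissible initial values reaches a goal after at most*

1. *$e(d+1)\gamma^{-d}/(\alpha\beta)$ action executions if $\alpha<1$, which is $O(ed)$ if $\gamma=1$,*
2. *$e(d+1)^2$ action executions if $\alpha=1$, and*
3. *$(e+1)\gamma^{-\kappa d}/c$ action executions if $\alpha,\gamma<1$, where $c:=\min\big((2-2^\kappa)\nu^\kappa,\ \beta^\kappa(1-\rho^\kappa)\big)>0$.*

Proof: In each part we consider a step from $s$ to $s'$. Values without superscripts are those before the step.

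1. Let $\Psi^t:=-\sum Q^t(s,a)+\alpha U^t(s^t)\in[0,e(d+1)]$, and read $u\equiv1$ if $\gamma=1$. If $s'\ne s$, then $\Psi$ increases by
$$\alpha(1-\gamma U(s')+U(s))+\alpha(U(s')-U(s))=\alpha u(s')\overset{\text{Theorem 1}}{\ge}\alpha\gamma^d.$$
If $s'=s$, then $Q(s,a)$ decreases by $\alpha u(s)$, and $U(s)$ decreases by no more. Thus $\Psi$ increases by at least $\alpha\beta\gamma^d$.

2. The update is $x(s,a):=1+y(s')$. Let $\Psi^t:=\sum x^t(s,a)-\frac d{d+1}y^t(s^t)\in[0,e(d+1)]$. If $s'\ne s$, then $\Psi$ increases by $1+\frac{y(s')-y(s)}{d+1}\ge\frac1{d+1}$. If $s'=s$, it increases by at least $1-\frac d{d+1}=\frac1{d+1}$.

3. Let $\Psi^t:=\sum q^t(s,a)^\kappa-(\alpha\gamma\,u^t(s^t))^\kappa\in[-1,e]$. The function $X^\kappa+Y^\kappa-(X+Y)^\kappa$ is non-decreasing in each of $X,Y>0$. By Theorem 1, both $\beta u(s)$ and $\alpha\gamma u(s')$ are at least $\nu\gamma^d$. Therefore
$$(\beta u(s)+\alpha\gamma u(s'))^\kappa\le\beta^\kappa u(s)^\kappa+(\alpha\gamma)^\kappa u(s')^\kappa-(2-2^\kappa)\nu^\kappa\gamma^{\kappa d}.$$
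If $s'\ne s$, this inequality, $q(s,a)=u(s)$, and $\beta^\kappa+(\alpha\gamma)^\kappa=1$ show that $\Psi$ decreases by at least $(2-2^\kappa)\nu^\kappa\gamma^{\kappa d}$. If $s'=s$, then $q(s,a)^\kappa$ decreases by $(1-\rho^\kappa)u(s)^\kappa$, and $u(s)^\kappa$ decreases by no more. Thus $\Psi$ decreases by at least $\beta^\kappa(1-\rho^\kappa)\gamma^{\kappa d}$. ∎

In the lower bounds, $\alpha,\gamma<1$, and the agent runs zero-initialized Alg1 and breaks ties uniformly at random. Given an integer $L\ge1$, let $\theta:=2\gamma^L$, and let $N$ be the least integer with $\rho^N<\gamma^L$. Note that $N=O(L)$.

Consider a state space in which $k$ states have one **exit** each. The exit of $v$ is a one-way path of $L$ deterministic actions that leads from $v$ through new states to a new state, its *door*. The first of these actions is the *exit action*. The door has $4kN$ deterministic actions. One leads to the goal. Each of the others leads to a new state of its own, whose only action leads back to $v$. No other action enters the new states or the goal, and the agent starts outside of them.

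**Theorem 4** *With probability at least $3/4$, the agent does not reach the goal before it has selected an exit action whose $q$-value is below $\theta$.*

Proof: An action that has been executed has $q\le\rho<1$, and an untried action has $q=1$. Hence the agent always chooses uniformly among the untried actions of a door. It finds the goal within its first $N$ visits to a given door with probability at most $1/(4k)$. With probability at least $3/4$, this happens at none of the doors.

It remains to show that an exit action has a value below $\theta$ after $N$ or more passes. Let $f_j(i)$ be the $q$-value of the $j$th action of the path, counted from the door, after $i$ passes. The door has $u=1$ until the goal is reached, so put $f_0(i):=1$. Then $f_j(0)=1$ and $f_j(i+1)=\beta f_j(i)+\alpha\gamma f_{j-1}(i)$. Induction on $i$ gives $f_j(i)\le\gamma^j+\rho^i$. Thus $f_L(i)<\theta$ for all $i\ge N$. ∎

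Consider a directed graph $H$ without loops in which every vertex has an out-neighbor. One vertex is the *source* $\sigma$, and the other $k$ vertices are *cells*. A walk $v_0=\sigma,v_1,\dots,v_T$ in $H$ defines values $z^t$ as follows. Initially $z^0\equiv1$. If $v_t$ is a cell, then
$$z^{t+1}(v_t):=\beta z^t(v_t)+\alpha\gamma z^t(v_{t+1}).$$
No other value changes. In particular, $z^t(\sigma)=1$ for all $t$. The walk is **$\theta$-sustained** if $z^t(v)\ge\theta$ for all $v$ and all $t\le T$.

The state space $S(H,L,m)$ has the vertices of $H$ as states and $\sigma$ as its start state. A *move* at $v$ is an action whose possible outcomes are the out-neighbors of $v$. The source has $m$ moves. Each cell has one move and one exit. This state space has $m+k(L+8kN)$ actions. Every cell has goal distance $L+1$, and the depth is $L+2$.

**Theorem 5** *Suppose that the outcomes of the successive moves in $S(H,L,m)$ follow a $\theta$-sustained walk $v_0,\dots,v_T$ that contains $\sigma$ at most $m$ times. If the event of Theorem 4 occurs, then the agent executes at least $T$ moves before it reaches the goal.*

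Proof by induction on $t$: We show that the agent completes $t$ moves, is then in $v_t$, and has $q(v,\text{move})\ge z^t(v)$ for all cells $v$. This is true for $t=0$. Assume it for some $t<T$.

If $v_t$ is a cell, its move has a value of at least $\theta$, so its exit action is selected only with a value of at least $\theta$. By the event of Theorem 4, every pass through the exit returns to $v_t$. Such passes do not change the values of moves. By Theorem 3 there are only finitely many, so the agent executes the next move.

At that time, $u(v_{t+1})\ge z^t(v_{t+1})$. If $v_{t+1}$ is a cell, this follows from the assumption. If it is $\sigma$, then at most $m-1$ moves of $\sigma$ have been tried, and $u(\sigma)=1$. The update therefore preserves the inequalities. ∎

**Theorem 6** *Let $0<\theta\le\alpha\gamma$ and $m\ge2$, and let $h:=\lfloor\ln\theta/\ln\max(\beta,\alpha\gamma)\rfloor$. The complete directed graph on $\sigma$ and $h+1$ cells has a $\theta$-sustained walk that contains $\sigma$ exactly $m$ times and has length at least $2(m-1)(\alpha\gamma\nu/\theta)^\kappa$.*

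Proof: We keep a stack of tokens $(v,\xi)$ on distinct cells, each satisfying $z(v)\ge\xi\ge\theta$. We call $\xi$ the weight of the token. Between operations, the walk stands on a cell without a token.

The walk first steps from $\sigma$ to any cell and then performs $m-1$ rounds. A round begins with an empty stack. The walk goes from its current cell $v$ to $\sigma$ and on to another cell, and we push $(v,\alpha\gamma)$. While the stack is not empty, let $(v',\xi)$ be its top and $v$ the current cell.

- If $\nu\xi<\theta$, we discard the token.
- Otherwise, the walk goes from $v$ to $v'$ and on to a cell other than $v$ that has no token. Now $z(v)\ge\alpha\gamma\xi$ and $z(v')\ge\beta\xi$. We replace the token by $(v',\beta\xi)$ and $(v,\alpha\gamma\xi)$.

Every cell that is updated receives a token of weight at least $\theta$, and no other token is disturbed. Hence the walk is $\theta$-sustained.

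A round is a depth-first traversal of a binary tree of tokens. A token at depth $j$ has a weight between $\theta$ and $\max(\beta,\alpha\gamma)^{j+1}$, so $j\le h-1$. The stack therefore never holds more than $h$ tokens, and the required free cell always exists.

Since $\beta^\kappa+(\alpha\gamma)^\kappa=1$, splitting a token preserves the sum of the $\kappa$th powers of the weights. Over the leaves, this sum is thus $(\alpha\gamma)^\kappa$. Every leaf has a weight below $\theta/\nu$, so there are at least $(\alpha\gamma\nu/\theta)^\kappa$ leaves. The number of steps in a round is twice the number of leaves. ∎

A Markov chain of polynomial size cannot keep this stack. We replace each cell by many copies and control only the fraction of copies that have large values.

Consider the following **layered walk**. The vertices are divided into levels $V_0=\{\sigma\},V_1,V_2,\dots$, and each level other than $V_0$ has $W$ cells. The sequence of levels is a finite Markov chain that starts at 0. Its transition probabilities satisfy $P(i,j)P(j,i)=0$ for all $i$ and $j$, including $i=j$. Whenever the walk enters a level, it chooses a vertex of that level uniformly and independently.

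A *claim* $(i,\tau,f)$ holds at time $t$ if at least a fraction $f$ of the vertices of $V_i$ have $z^t\ge\tau$. Let $\mathcal C$ be a finite set of claims with $i\ge1$ and $\tau\le1$, and let $\Delta>0$. We call $\mathcal C$ *$\Delta$-supported* if, for each $(i,\tau,f)\in\mathcal C$, there are a level $j$ with $P(i,j)>0$ and numbers $f_1,f_2\in[0,1]$ such that

- $(i,\tau/\beta,f_1)$ and $(j,\tau/(\alpha\gamma),f_2)$ hold whenever all claims of $\mathcal C$ hold, and
- $f+2\Delta\le f_1+(1-f_1)P(i,j)f_2$.

**Theorem 7** *If $\mathcal C$ is $\Delta$-supported, then the probability that one of its claims fails at some time $t\le T$ is at most $|\mathcal C|(T+1)\exp(1-\Delta^2W)$.*

Proof: Fix $(i,\tau,f)\in\mathcal C$ together with its $j,f_1,f_2$. Let $X^t$ be the number of cells of $V_i$ with $z^t\ge\tau$. Then $X^0=W$, and $X$ changes only when the walk leaves $V_i$.

Let $t_r$ be the time of the $r$th visit to $V_i$, and let $\mathcal F_r$ consist of $t_r$ and $v_0,\dots,v_{t_r-1}$. Call the visit *regular* if all claims hold at all times up to $t_r-1$. This is determined by $\mathcal F_r$. The level of $v_{t_r-1}$ is neither $i$ nor $j$, by the condition on $P$. Hence $z^{t_r}$ and $z^{t_r-1}$ agree on $V_i\cup V_j$, and these values are determined by $\mathcal F_r$ as well.

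Condition on $\mathcal F_r$ for a regular visit. The cell $v_{t_r}$ has a value of at least $\tau/\beta$ with probability at least $f_1$. Independently, $v_{t_r+1}$ lies in $V_j$ and has a value of at least $\tau/(\alpha\gamma)$ with probability at least $P(i,j)f_2$. Either event leaves $v_{t_r}$ with a value of at least $\tau$. Thus $\zeta:=X^{t_r+1}-X^{t_r}\in\{-1,0,1\}$ satisfies
$$E[\zeta\mid\mathcal F_r]\overset{\text{Support}}{\ge}f+2\Delta-X^{t_r}/W.$$

Let $Y_r$ be the value of $\exp(-\Delta(X-fW))$ after the last regular visit among the first $r$ visits. Since $f+2\Delta\le1$, the initial value is $Y_0\le\exp(-\Delta^2W)$. If visit $r$ is irregular or does not occur, then $Y_r=Y_{r-1}$. Otherwise, we distinguish two cases:

- If $X^{t_r}\le(f+\Delta)W$, then $E[\exp(-\Delta\zeta)\mid\mathcal F_r]\le1-\Delta E[\zeta\mid\mathcal F_r]+\Delta^2\le1$, so $E[Y_r\mid\mathcal F_r]\le Y_{r-1}$.
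- If $X^{t_r}>(f+\Delta)W$, then $Y_r\le\exp(1-\Delta^2W)$.

Consequently, $E[Y_T]\le(T+1)\exp(1-\Delta^2W)$.

Suppose that the fixed claim is among the first to fail, and that it fails by time $T$. The visit $r$ that causes the failure is regular. No later visit is, since $t_{r+1}\ge t_r+2$. Hence $Y_T>1$. Markov's inequality and a union bound over $\mathcal C$ prove the theorem. ∎

**Theorem 8** *Fix $0<\varepsilon<\kappa$. For every sufficiently small $\theta$, there is a layered walk with $O(\log(1/\theta))$ levels and $W=O(\log(1/\theta))$ with the following property. With probability at least $3/4$, its first $T=\Omega(\theta^{-(\kappa-\varepsilon)})$ steps form a $\theta$-sustained walk that does not return to $\sigma$. The non-zero $P(i,j)$ are bounded below by a positive constant. All constants may depend on $\varepsilon$.*

Proof: We first choose constants. For every integer $R\ge1$,
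$$\sum_{I+J=R}\binom RI\big((\alpha\gamma)^I\beta^J\big)^\kappa=1.$$
Take $I,J$ from the largest term, and let $B:=(\alpha\gamma)^I\beta^J$. Then $\binom RI\ge B^{-\kappa}/(R+1)$. Since $B\le\max(\beta,\alpha\gamma)^R$, we can fix $R$ so large that
$$\tfrac12\binom RI\ge(\beta B)^{-(\kappa-\varepsilon)}>1.\tag{1}$$
In particular, $I,J\ge1$. Define $p\in(0,1)$ by $p^{-I}=\frac12\binom RI$, and let $\lambda:=2^{-1/R}$ and $\delta:=2^{-R-1}(1-\lambda)$. For $0\le i\le I$ and $0\le j\le J$, let
$$f_{i,j}:=\delta p^i\lambda^{i+j}\binom{i+j}i,\qquad f_{i,-1}:=0.$$
Then $f_{0,j}\le\delta$, $f_{I,J}=\delta$, and $0<f_{i,j}<1-\lambda$. For $i\ge1$, Pascal's rule gives
$$f_{i,j}=\lambda(f_{i,j-1}+pf_{i-1,j})<f_{i,j-1}+(1-f_{i,j-1})\,p\,f_{i-1,j}.\tag{2}$$
Finally, let $\delta':=(1-p)\delta/8$ and $g_j:=1-(1-\delta')^{j+1}$ for $j\ge-1$. Fix $J'$ with $1-g_{J'}\le p^I/2$.

Now let $K$ be a large integer, $\ell:=KI$, and $T:=\lfloor p^{-\ell}/10\rfloor$. The levels are $0,\dots,\ell+2$. The non-zero transition probabilities are
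$$P(0,\ell+2)=P(\ell+2,\ell+1)=P(\ell+1,\ell)=1,$$
$$P(i,i-1)=p,\quad P(i,\ell+2)=1-p\qquad(1\le i\le\ell).$$
These satisfy $P(i,j)P(j,i)=0$. The set $\mathcal C$ consists of three groups of claims.

1. The claims $(bI+i,\ B^b(\alpha\gamma)^i\beta^j,\ f_{i,j})$ for $0\le b<K$, $1\le i\le I$, and $0\le j\le J$. To support one of them, use level $bI+i-1$, $f_1=f_{i,j-1}$, $f_2=f_{i-1,j}$, and (2). For $i=1$ this requires $(bI,B^b\beta^j,f_{0,j})$, which follows from $(bI,B^b,\delta)$. The latter is the last claim of block $b-1$ if $b\ge1$, and always holds if $b=0$.

2. The claims $(\ell+1,\alpha\gamma B^K,\delta/2)$ and $(\ell+2,(\alpha\gamma)^2B^K,\delta/4)$. Use $f_1=0$, together with level $\ell$ and $f_2=\delta$ for the first claim, and level $\ell+1$ and $f_2=\delta/2$ for the second.

3. The claims $(i,(\alpha\gamma)^3B^K\beta^j,g_j)$ for $1\le i\le\ell+2$ and $0\le j\le J'$. For each $i$, one of the levels $\ell,\ell+1,\ell+2$ follows level $i$ with probability at least $1-p$. By the first two groups, at least a fraction $\delta/4$ of that level has values of at least $(\alpha\gamma)^2B^K$. Use that level, $f_1=g_{j-1}$, $f_2=\delta/4$, and $g_j<g_{j-1}+(1-g_{j-1})2\delta'$.

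Only finitely many distinct strict inequalities occur here, and none depends on $K$. Hence $\mathcal C$ is $\Delta$-supported for a constant $\Delta>0$. Since $|\mathcal C|$ and $\ln T$ are $O(K)$, we can choose $W=O(K)$ such that the bound of Theorem 7 is at most $1/10$.

We now pass from fractions to individual cells. Let $\tau^*:=(\alpha\gamma)^3B^K\beta^{J'}$. Call step $t$ *dry* if all claims hold at time $t$ and $z^t(v_{t+1})<\tau^*$. Given $v_0,\dots,v_t$, this has probability at most $p^I/2$, by the third group. For a fixed $t$, the probability that step $t$ and the next $K-1$ departures from $v_t$ are all dry is thus at most $(p^I/2)^K$. Such a run begins before time $T$ with probability at most $T(p^I/2)^K\le1/20$.

Each visit to level $\ell+2$ begins an excursion that reaches $\sigma$ with probability $p^\ell$. Hence the walk returns to $\sigma$ within $T$ steps with probability at most $Tp^\ell\le1/10$.

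With probability at least $3/4$, none of these three failures occurs. Then every departure that is not dry leaves its cell with a value of at least $\alpha\gamma\tau^*$, and every dry departure retains at least a fraction $\beta$ of the value. Up to time $T$, all values are therefore at least
$$\beta^K\alpha\gamma\tau^*=c'(\beta B)^K,\qquad c':=(\alpha\gamma)^4\beta^{J'}.$$
Choose the largest $K$ with $c'(\beta B)^K\ge\theta$. Then $K=\Theta(\log(1/\theta))$, and
$$p^{-\ell}\overset{(1)}{\ge}(\beta B)^{-K(\kappa-\varepsilon)}\ge(c'\beta B/\theta)^{\kappa-\varepsilon}.$$
Thus $T=\Omega(\theta^{-(\kappa-\varepsilon)})$. ∎

**Theorem 9** *Fix $\alpha,\gamma<1$. There is a constant $C$ such that, for $d\ge C$ and $e\ge Cd$, zero-initialized Alg1 has worst-case complexity $\Theta(ed^2)$ in deterministic state spaces. The same holds for zero-initialized Alg2 in deterministic and in non-deterministic state spaces. In deterministic state spaces with at most $n$ states in which no two actions of a state have the same outcome, both have worst-case complexity $\Theta(n^4)$. The lower bounds hold with probability at least $3/4$ under random tie-breaking.*

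Proof: The upper bounds follow from Theorems 1 and 2, using $e\le n^2$ and $d<n$ for the last one. By Theorem 1, it suffices to prove the lower bounds for Alg1 in deterministic state spaces.

Let $L\ge3$. The start state $s_0$ has an exit (with $k=1$) and one action to each of the states $l_1,\dots,l_w$. Each $l_i$ has one action to each of $r_1,\dots,r_w$. Each $r_j$ has a single action onto a common one-way path back to $s_0$, such that $r_j$ is $L-1$ actions away from $s_0$. This state space has depth $2L+1$, $w^2+2w+O(L)$ actions, and $2w+O(L)$ states. No two actions of a state have the same outcome.

By Theorem 4, with probability at least $3/4$, the agent at some time selects the exit action with a value below $\theta$. At that time, $u(s_0)<\theta$. For every action $a$ of every $l_i$,
$$q(l_i,a)\le u(l_i)\overset{\text{Consistency}}{\le}u(s_0)/\gamma<2\gamma^{L-1}.$$
An update retains at least a fraction $\beta$ of a $q$-value. Thus each of these $w^2$ actions has been executed at least $\ln(2\gamma^{L-1})/\ln\beta=\Omega(L)$ times. Each execution begins a separate sequence of $L$ steps back to $s_0$. The total is $\Omega(w^2L^2)$.

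Take $L=\lfloor(d-1)/2\rfloor$ and $w=\lfloor\sqrt{e/2}\rfloor$ to obtain $\Omega(ed^2)$. Take $w=L$ equal to a sufficiently small constant fraction of $n$ to obtain $\Omega(n^4)$. ∎

**Theorem 10** *Fix $\alpha,\gamma<1$. There is a constant $C$ such that, for $d\ge C$ and $e\ge Cd^3$, zero-initialized Alg1 has worst-case complexity $\Theta(e\gamma^{-\kappa d})$ in safely explorable non-deterministic state spaces. The lower bound holds with probability at least $3/4$ under random tie-breaking.*

Proof: The upper bound is part 3 of Theorem 3. For the lower bound, let $L=d-2$ and $m=\lceil e/2\rceil$. For large $d$ we have $\theta=2\gamma^{d-2}\le\alpha\gamma$. The graph $H$ of Theorem 6 has $O(d)$ cells, so $S(H,L,m)$ has depth $d$ and $m+O(d^3)\le e$ actions. Let the outcomes of the moves follow the walk of Theorem 6. By Theorems 4 and 5, with probability at least $3/4$, the agent executes at least $2(m-1)(\alpha\gamma\nu/\theta)^\kappa=\Omega(e\gamma^{-\kappa d})$ actions. ∎

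For $\alpha=\gamma=1/2$, the base $\mu=\gamma^{-\kappa}$ satisfies $\mu^{-1}+\mu^{-2}=1$, so $\mu=(1+\sqrt5)/2$.

**Theorem 11** *Fix $\alpha,\gamma<1$ and $0<\varepsilon<\kappa$. For every sufficiently large $d$, there is a safely explorable Markov decision process of depth $d$, with $O(d^5)$ states and actions and all non-zero transition probabilities $\Omega(1/d)$, in which zero-initialized Alg1 with random tie-breaking needs $\Omega(\gamma^{-(\kappa-\varepsilon)d})$ action executions with probability at least $1/2$. The constants may depend on $\varepsilon$.*

Proof: Let $L=d-2$, and let $H$ be the graph of possible transitions of the layered walk of Theorem 8 for $\theta=2\gamma^L$. It has $k=O(d^2)$ cells, so $S(H,L,1)$ has depth $d$ and $O(d^5)$ states and actions. Give each move the transition probabilities of the layered walk. A pass through an exit either ends the run or returns to the cell where it began. We can therefore generate the outcomes of all moves by sampling the layered walk in advance. The events of Theorems 4 and 8 both occur with probability at least $1/2$, and then Theorem 5 applies. ∎

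By part 3 of Theorem 3, no family of polynomial size achieves an exponent larger than $\kappa$. By parts 1 and 2, the agent needs only polynomially many action executions in the state spaces of Theorem 11, whatever the outcomes, if either $\alpha$ or $\gamma$ is changed to one.

**Theorem 12** *Fix $\alpha<1$, and let the discount factor $\gamma_d\in[1/2,1]$ depend on the depth bound $d$. The worst-case complexity of zero-initialized Alg1 in safely explorable non-deterministic state spaces is bounded by a polynomial in $e$ and $d$ if and only if $1-\gamma_d=O((\log d)/d)$.*

Proof: In this proof, constants depend only on $\alpha$. For $\gamma\in[1/2,1]$, we have $1-\gamma\le\ln(1/\gamma)\le2(1-\gamma)$. The condition thus says that $\gamma_d^{-d}$ is polynomially bounded, and it is sufficient by part 1 of Theorem 3.

If it fails, then $\gamma_d^{-d}$ grows faster than every polynomial along some sequence of depths. Along this sequence, eventually $\gamma:=\gamma_d<1$ and $\theta=2\gamma^{d-2}\le\alpha\gamma$. Use the construction of Theorem 10 with $m=2$.

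Since $\ln(1/\rho)\ge\alpha(1-\gamma)$, we have $N\le1+2L/\alpha$. Since $\max(\beta,\alpha\gamma)\le\max(\beta,\alpha)<1$, there are $O(d)$ cells. The state space therefore has $O(d^3)$ actions. Both $\kappa$ and $\alpha\gamma\nu$ are non-decreasing in $\gamma$, so they are at least their positive values at $\gamma=1/2$. Hence the lower bound $2(\alpha\gamma\nu/\theta)^\kappa$ grows faster than every polynomial in $d$. ∎

One case from the setting of [1] remains open. For Alg1 with $\alpha,\gamma<1$ in deterministic state spaces, if the initial values are required only to be admissible rather than consistent, our results place the worst-case complexity between $\Omega(ed^2)$ and $O(e\gamma^{-\kappa d})$.
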